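# Sparse principal components of heritability without eigengaps: recovery for generic heritabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** A collection of $d$ phenotypes has $d$ principal components of heritability (PCHs). When $d$ far exceeds the number $n$ of families, most neighbouring heritabilities are closer than the sampling error, and theory based on eigengaps does not apply. We show that in the Gaussian family model no gap is needed, except for a small set of heritability values. Suppose that an $s$-sparse PCH explains a fixed majority of the variance of a known standardized phenotype, and that the smallest eigenvalue of the phenotypic covariance is bounded below. Whatever the other components are, a polynomial-time estimator has squared error $O\{(s\log(dn)/n)^{1/2}\log^2 n\}$, averaged over the heritability of that component. For bounded family sizes this is optimal up to powers of $\log n$, and the averaging cannot be dropped. If all PCHs are sparse and their heritabilities are drawn independently from bounded densities, we recover all but a vanishing fraction of them, with no condition on the eigenvalues of the covariance. Up to powers of $\log n$, this takes $\mathrm{poly}(s)\log d$ families in general, and $s\log d$ if each component has correlation bounded below with some phenotype.

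**Keywords** Eigengap · Family study · High dimensional data · Regulatory network · Sparsity · Spectral averaging

## 1 Introduction

Family studies now record thousands of phenotypes per subject, and one would like to know which combinations of them are genetically meaningful. Ott and Rabinowitz (1999) introduced the principal components of heritability for this purpose.

Let $Y_{ir}\in\mathbb R^d$ hold the phenotypes of member $r$ of family $i$, and suppose that

$$Y_{ir}=\mu+A_i+E_{ir},\tag{1}$$

where the effects $A_i\sim N(0,\Sigma_A)$ and $E_{ir}\sim N(0,\Sigma_E)$ are all independent. Throughout, $\Sigma_T=\Sigma_A+\Sigma_E$ is positive definite with diagonal entries at most one. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_T=\|\Sigma_T^{1/2}v\|$. The combination $v^{\mathsf T}Y$ has heritability $v^{\mathsf T}\Sigma_Av/\|v\|_T^2$. The PCHs $w_1,\dots,w_d$ and their heritabilities $h_k\in[0,1]$ are defined by

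$$\Sigma_Aw_k=h_k\Sigma_Tw_k,\qquad w_k^{\mathsf T}\Sigma_Tw_l=1\{k=l\}.$$

Fang, Feng and Yuan (2014) studied the most heritable component when it has $s$ nonzero entries and the smallest eigenvalue of $\Sigma_T$ is bounded below. They showed that the global maximizer of a nonconvex penalized Rayleigh quotient attains the largest heritability in the limit if $s^2\log d=o(n)$. They left the later components as an open problem.

There is a biological reason to want all the components, and to expect them all to be sparse. Suppose that genes regulate one another linearly, and that each gene receives its own independent familial and environmental input. Then the PCHs are exactly the structural equations of the regulatory network (Sect. 3). The underlying fact, that family resemblance can reveal the direction of causation, is classical (Heath et al. 1993).

The obstacle is that $d$ heritabilities must fit into the unit interval, so a typical gap is at most of order $1/d$. Polynomial-time guarantees for sparse eigenvectors concern a leading eigenspace separated from the rest of the spectrum (Gao et al. 2017; Tan et al. 2018; Kumar et al. 2026). Kumar et al. also show that deflation can destroy sparsity after one step. Joint diagonalization yields all components (Pham and Cardoso 2001; Rothenhäusler et al. 2015; Bi et al. 2026), but without sparsity it needs more observations than variables. The regularized causal Dantzig (Rothenhäusler et al. 2019) estimates a sparse null vector of a difference of covariance matrices, under an invertibility condition that plays the part of a gap.

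In this paper we estimate a sparse PCH anywhere in the spectrum with no assumption on the remaining components. They may be dense, and their heritabilities may fill the interval. Some values of the target's heritability are then hopeless, but we prove that such values form a small set, and we find the optimal risk averaged over the heritability, up to logarithmic factors. We then show how to recover almost the whole of a sparse eigenbasis with random heritabilities. To our knowledge, neither result was available before, even without a limit on computation.

Averaging over one eigenvalue is the spectral averaging of random operator theory (Wegner 1981; Simon and Wolff 1986), and can be read as a smoothed analysis (Spielman and Teng 2004). The classical argument is linear, whereas an estimator that exploits sparsity is not. Our main technical contribution is a spectral averaging inequality for a penalized, nonlinear resolvent.

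Section 2 presents the method and its guarantees. Section 3 applies them to regulatory networks, and Sect. 4 discusses their limits. Proofs are in the Appendix.

## 2 Resolvent PCH

Take two members from each of $n+1$ families. Form $n$ orthonormal contrasts of the sums $(Y_{i1}+Y_{i2})/\sqrt2$, and keep $n$ of the differences $(Y_{i1}-Y_{i2})/\sqrt2$. These are independent centred Gaussian vectors, with covariances $\Sigma_T+\Sigma_A$ and $\Sigma_T-\Sigma_A$ respectively. Stack them as rows and divide by $\sqrt{2n}$ to obtain $X\in\mathbb R^{2n\times d}$. With $J=\mathrm{diag}(I_n,-I_n)$, the matrices

$$\widehat\Sigma_T=X^{\mathsf T}X,\qquad \widehat\Sigma_A=X^{\mathsf T}JX$$

are unbiased for $\Sigma_T$ and $\Sigma_A$.

For a phenotype $j$ and a trial heritability $t\in[0,1]$, let $\beta_{jt}\in\mathbb C^d$ solve

$$\{\gamma\widehat\Sigma_T+\mathrm i(\widehat\Sigma_A-t\widehat\Sigma_T)\}\beta+\lambda z=\gamma\widehat\Sigma_Te_j,\qquad z\in\partial\psi(\beta).\tag{2}$$

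Here $\mathrm i=\sqrt{-1}$, $e_j$ is the $j$th coordinate vector, the subgradient is taken in $\mathbb C^d=\mathbb R^{2d}$, and

$$\psi(\beta)=\sum_l\big(|\beta_l|+|\beta_l|^p/p\big),\qquad p=1+1/\log n.$$

The *candidate* $v_{jt}\in\mathbb R^d$ is whichever of $\mathrm{Re}\,\beta_{jt}$ and $\mathrm{Im}\,\beta_{jt}$ has the larger sample variance $\|Xv\|^2$.

To see the idea, let $\alpha_{jk}=e_j^{\mathsf T}\Sigma_Tw_k$ be the covariance of phenotype $j$ with component $k$. With population matrices and $\lambda=0$, the solution of (2) is

$$\sum_k\frac{\gamma\,\alpha_{jk}}{\gamma+\mathrm i(h_k-t)}\,w_k .$$

It retains the part of phenotype $j$ carried by components with heritability near $t$. There may be very many such components. However, $\sum_k\alpha_{jk}^2\le1$, so a typical window of width $\gamma$ carries variance only of order $\gamma$. A component with a large $\alpha_{jk}$ therefore usually dominates its window.

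### 2.1 Theoretical properties

Fix $\Sigma_T$ and a vector $w$ with $\|w\|_T=1$, and put $\alpha=\Sigma_Tw$. The models in which $w$ is a PCH with heritability $h$ are exactly those with

$$\Sigma_A=\Sigma_0+h\alpha\alpha^{\mathsf T},\qquad 0\preceq\Sigma_0\preceq\Sigma_T-\alpha\alpha^{\mathsf T}.\tag{3}$$

The matrix $\Sigma_0$ describes all the other components, and is arbitrary. We hold $(\Sigma_T,w,\Sigma_0)$ fixed and write $E_h$ for expectation under (3). The loss is one minus the squared correlation,

$$L(v,w)=1-(v^{\mathsf T}\Sigma_Tw)^2/\|v\|_T^2,\qquad L(0,w)=1.$$

It also bounds the difference between the heritabilities of $v$ and $w$.

We consider two forms of sparsity.

- **(S1)** $\|w\|_1^2\le s$.
- **(S2)** $w$ has at most $s\,\lambda_{\min}(\Sigma_T)$ nonzero entries.

Condition (S2) implies (S1). In the setting of Fang et al. (2014), it holds with $s$ a constant multiple of the support size. Condition (S1) allows $\Sigma_T$ to be arbitrarily ill conditioned. Put

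$$\delta=\sqrt{\frac{s\log(dn)}n},\qquad \rho_n=\begin{cases}\delta^{1/2}&\text{under (S1)},\\ \delta&\text{under (S2)}.\end{cases}$$

Given $a\in(0,1]$, let $\theta=a^2/100$ and $\epsilon=c_0\theta$, and choose

$$\eta=C_0\sqrt{\log(dn)/n},\qquad \lambda=\eta/\epsilon,\qquad \gamma=C_0\rho_n/\epsilon^2.\tag{4}$$

Here $C_0$ is a sufficiently large and $c_0$ a sufficiently small absolute constant. The trial values range over the grid $\mathcal T=\{0,\theta\gamma,2\theta\gamma,\dots\}\cap[0,1]$, which has at most $\sqrt n$ points. Below, $C$ and $c_1$ denote positive absolute constants, and $C_a$ denotes a quantity bounded by $Ca^{-C}$. Their values may change from line to line.

**Theorem 1** *Assume (3) and either (S1) or (S2), and use the tuning (4).*

*(i) If $|\alpha_j|\ge a$, then*

$$\int_0^1E_h\min_{t\in\mathcal T}L(v_{jt},w)\,dh\le C_a\,\rho_n\log^2n.$$

*(ii) Suppose that $2\alpha_j^2\ge(\Sigma_T)_{jj}+a^2$. Let $\widehat h$ maximize $\|X\beta_{jt}\|$ over $t\in\mathcal T$, and put $\widehat w=v_{j\widehat h}$. Then*

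$$\int_0^1E_hL(\widehat w,w)\,dh\le C_a\,\rho_n\log^2n.$$

*In addition, for every $h\in[0,1]$, we have $|\widehat h-h|\le C_a\rho_n$ with probability at least $1-C(dn)^{-2}$.*

Part (i) says that a short list contains the component. Its hypothesis always holds for some $j$ with $a=s^{-1/2}$, because $1=w^{\mathsf T}\alpha\le\|w\|_1\|\alpha\|_\infty$. Part (ii) picks the right candidate when the component explains more than half the variance of phenotype $j$.

For fixed $a$, under (S2), the averaged risk tends to zero as soon as $s\log(dn)\log^4n=o(n)$. By Markov's inequality, $\widehat w$ is then consistent uniformly over all $h$ outside a set of vanishing measure. The sparsity may thus be far above $\sqrt n$. The last assertion involves no averaging. When its hypotheses hold for every component, it estimates all $d$ heritabilities uniformly.

The bound is the square root of the usual sparse rate. The next result shows that this is the true price of having no gap.

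**Theorem 2** *Let $2\le s\le d/4$ be an integer, and suppose that $N$ subjects are observed in families of any sizes. For every estimator $\widehat w$,*

$$\sup\int_0^1E_hL(\widehat w,w)\,dh\ \ge\ c_1\min\Big\{1,\sqrt{s\log(d/s)/N}\Big\},$$

*where the supremum is over the models (3) with $\Sigma_T=I$, $\alpha_1^2=3/4$ and $w$ having at most $s$ nonzero entries. If the integral is replaced by a supremum over $h$, the left side is at least $c_1$ for every $N$.*

For bounded family sizes and fixed $a$, Theorem 1(ii) under (S2) is therefore optimal up to powers of $\log n$. The lower bound uses just one interfering heritability value, so an arbitrary interfering spectrum is essentially no worse than a single value.

### 2.2 Computation

Although (2) targets the interior of the spectrum, it is a monotone inclusion and has no spurious solutions. Write it as $K\beta-y+\lambda z=0$, and let $\langle u,v\rangle=\sum_lu_l\bar v_l$. Then $\mathrm{Re}\langle K\beta,\beta\rangle=\gamma\|X\beta\|^2\ge0$. Since $\psi$ is strictly convex, there is at most one solution.

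Let $R=\gamma\|Xe_j\|^2/\lambda$, and let $\psi_R$ equal $\psi$ on $\{\|\beta\|_\infty\le R\}$ and $+\infty$ elsewhere. The function $\lambda\psi_R$ is strongly convex with modulus $m=\lambda(p-1)R^{p-2}$. With $u=m/\|K\|^2$, iterate

$$\beta\leftarrow\mathrm{prox}_{u\lambda\psi_R}\{\beta-u(K\beta-y)\}.$$

The proximal map shrinks the modulus of each coordinate separately, and is $(1+um)^{-1}$-Lipschitz. The map in braces is $(1+um)^{1/2}$-Lipschitz, so the iteration is a contraction. Taking the inner product of its fixed point condition with $\beta$ gives

$$\gamma\|X\beta\|^2+\lambda\|\beta\|_1\le\gamma\,\mathrm{Re}\langle Xe_j,X\beta\rangle.\tag{5}$$

Hence $\|\beta\|_1\le R/4$, the constraint is inactive, and the fixed point solves (2). Each digit of accuracy takes $O(1+\|K\|^2/m^2)$ iterations. This is polynomial in $n$ and $d$ when the sample variances are bounded, as they are with high probability.

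### 2.3 Selection

We now seek all the components, without the majority condition of Theorem 1(ii). The candidate list may contain mixtures of many components that satisfy the eigenvector equation to within sampling error in every coordinate. We remove them by requiring the selected candidates to account jointly for both covariance matrices. Step 3 below is a concave relaxation of the joint diagonalization likelihood of Pham and Cardoso (2001).

Let $\widetilde\Sigma_T$ and $\widetilde\Sigma_A$ be computed from a second sample of $n+1$ families, and put $\widetilde\Sigma_\pm=\widetilde\Sigma_T\pm\widetilde\Sigma_A/2$.

*Procedure for selecting the components*

*Step* 1. From the first sample, compute $v_q$ for all $q=(j,t)$ with $1\le j\le d$ and $t\in\mathcal T$.

*Step* 2. Let $\widetilde\sigma_q^2=v_q^{\mathsf T}\widetilde\Sigma_Tv_q$. Retain $q=(j,t)$ if $\widetilde\sigma_q\ge a/4$ and $|e_j^{\mathsf T}\widetilde\Sigma_Tv_q|\ge a\widetilde\sigma_q/2$.

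*Step* 3. Over weights $x_q\ge0$ on the retained candidates, with $\sum_tx_{jt}\le a^{-2}$ for each $j$, maximize to within $1/n$ the concave function

$$\sum_\pm\log\det\Omega_\pm(x)-2\sum_qx_q,\qquad \Omega_\pm(x)=\frac In+\sum_qx_q\frac{v_qv_q^{\mathsf T}}{v_q^{\mathsf T}\widetilde\Sigma_\pm v_q}.$$

*Step* 4. Draw each $v_q$ independently with probability $\min(1,x_q\log n)$. Greedily form and output a maximal subset of the drawn vectors whose pairwise correlations under $\widetilde\Sigma_T$ are at most $1/2$ in absolute value.

Every step runs in polynomial time.

**Theorem 3** *Fix $\Sigma_T$ and the components $w_1,\dots,w_d$. Assume that they all satisfy (S1), or all satisfy (S2), and that $\max_j|\alpha_{jk}|\ge a$ for every $k$. Let $h_1,\dots,h_d$ be independent, with densities on $[0,1]$ bounded by $M$. All these quantities may depend on $n$. There is an absolute constant $\kappa$ such that, if*

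$$s\log(dn)\,(Ma^{-1}\log n)^{\kappa}=o(n),$$

*then the procedure with the tuning (4) outputs $d\{1+o_p(1)\}$ vectors. Moreover, there are a set $\mathcal K$ of $d\{1-o_p(1)\}$ indices and distinct output vectors $\widehat w_k$, $k\in\mathcal K$, such that*

$$\frac1d\sum_{k\in\mathcal K}L(\widehat w_k,w_k)=O_p(C_aM\rho_n\log^2n)=o_p(1).$$

Since $a=s^{-1/2}$ is always admissible, sparsity and generic heritabilities alone suffice for recovery. For fixed $M$, the sample size is polynomial in $s$ and, up to powers of $\log n$, linear in $\log d$. For fixed $a$ it is linear in $s$ as well.

## 3 Regulatory networks

Suppose that the phenotypes are expression levels obeying

$$Y_{ir}-\mu=B(Y_{ir}-\mu)+U_i+V_{ir}.\tag{6}$$

Here $B_{kj}$ is the direct effect of gene $j$ on gene $k$, $B$ has zero diagonal, and $G=(I-B)^{-1}$ exists. The inputs $U_i$ and $V_{ir}$ have independent Gaussian coordinates, with variances $h_k\sigma_k^2$ and $(1-h_k)\sigma_k^2$. This is model (1), and the $k$th row of $I-B$ divided by $\sigma_k$ is a PCH with heritability $h_k$. Also $\alpha_{jk}=G_{jk}\sigma_k$.

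To tell which equation belongs to which gene, we limit the strength of feedback:

$$G_{kk}\ge1/2,\qquad |B_{kj}G_{jk}|\le0.9\,G_{kk}\quad(j\ne k).\tag{7}$$

This holds for every acyclic network, and for every network with $\|B\|\le3/4$.

**Corollary 1** *Assume (6) and (7). Suppose that each gene has at most $s_0\ge1$ regulators, that $\lambda_{\min}(\Sigma_T)\ge\phi$ for a fixed $\phi>0$, and that the $h_k$ are independent with uniformly bounded densities. If $s_0\log(dn)\log^\kappa n=o(n)$, then a polynomial-time estimator $\widehat B$ satisfies, for every $\varepsilon>0$,*

$$d^{-1}\#\{k:\|\widehat B_{k\cdot}-B_{k\cdot}\|>\varepsilon\}\to_p0.$$

Directed effects are thus learned from pairs of relatives alone, without genotypes, interventions, a known ordering or a faithfulness condition. For a single gene, Theorem 1 asks for less independence. That gene's input must be independent of the other inputs, but those may be arbitrarily confounded with one another.

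## 4 Discussion

Eigengaps are necessary in the worst case, but for a sparse PCH the worst case occupies a small set of heritability values. The proofs use only two Gaussian samples with covariances $\Sigma_T\pm\Sigma_A$, so the results are not specific to genetics.

The results have several limits. The tuning uses bounds on $s$ and $a$, the constants are conservative, and we have made no numerical study. We have not optimized the powers of $\log n$ or of $1/a$. In particular, when $a=s^{-1/2}$ we obtain a polynomial in $s$, and we do not know whether the order $s^2\log d$ suffices for the whole basis. Finally, the estimator uses only two members of each family, which is wasteful when families are large.

## 5 Appendix

### 5.1 Preliminary bounds

Theorem 1 is trivial if $\gamma>1$, so assume $\gamma\le1$. Since $1=\|w\|_T\le\|w\|_1$, we have $s\ge1$. From (4),

$$\eta=\epsilon\lambda,\qquad n^{-1/2}\le\lambda\le\lambda\sqrt s\le\epsilon\gamma,\qquad s\le n.$$

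**A coupling.** We construct the data for all $h$ on one probability space. Let $X_0$ have independent centred Gaussian rows. The first $n$ have covariance $(\Sigma_T-\alpha\alpha^{\mathsf T}+\Sigma_0)/(2n)$, and the last $n$ have covariance $(\Sigma_T-\alpha\alpha^{\mathsf T}-\Sigma_0)/(2n)$. Then $X_0w=0$. Independently, let $g_+,g_-\in\mathbb R^{2n}$ have independent $N(0,1/(2n))$ entries in the first and last $n$ positions respectively, and zeros elsewhere. The matrix

$$X=X_0+x_h\alpha^{\mathsf T},\qquad x_h=\sqrt{1+h}\,g_++\sqrt{1-h}\,g_-,$$

has the law prescribed by (3). Put $\xi_\pm=X_0^{\mathsf T}g_\pm$ and $\mathcal V=\{b\in\mathbb C^d:\alpha^{\mathsf T}b=0\}$. For $b\in\mathcal V$, the vector $Xb=X_0b$ does not depend on $h$.

Let $\mathcal G$ be the event that

$$\|\xi_\pm\|_\infty\le\eta,\qquad \big|2\|g_\pm\|^2-1\big|\le\eta,\qquad \|X_0e_j\|^2\le(\Sigma_T)_{jj}-\alpha_j^2+\eta,$$

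and

$$\|b\|_T\le C(\|X_0b\|+\eta\|b\|_1)\quad\text{for all }b\in\mathcal V.\tag{8}$$

This event does not involve $h$, and $P(\mathcal G^c)\le C(dn)^{-2}$. Indeed, the first three bounds follow from Bernstein's inequality. For (8) we use Theorem 1 of Raskutti et al. (2010). It states that an $n\times d$ matrix $Z$ with independent $N(0,\Sigma)$ rows satisfies, with probability at least $1-Ce^{-c_1n}$,

$$\frac{\|Zb\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}b\|-9\Big(\max_l\Sigma_{ll}\,\frac{\log d}n\Big)^{1/2}\|b\|_1\quad\text{for all }b\in\mathbb R^d.$$

Apply this to the first $n$ rows of $\sqrt{2n}\,X_0$ and to the real and imaginary parts of $b$.

Under (S1), let $S=\emptyset$. Under (S2), let $S=\{l:|w_l|\ge1/n\}$. In both cases,

$$\lambda\|w_{S^c}\|_1\le\gamma^2,\qquad \|b_S\|_1\le\sqrt s\,\|b\|_T\quad\text{for all }b.\tag{9}$$

Since $\eta\sqrt s\le\epsilon^2$, inequality (8) improves to

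$$\|b\|_T\le C(\|X_0b\|+\eta\|b_{S^c}\|_1),\qquad b\in\mathcal V.\tag{10}$$

For each $(h,t)$, decompose the solution of (2) as

$$\beta=cw+b,\qquad c=\alpha^{\mathsf T}\beta,\qquad b\in\mathcal V.$$

**Lemma 1** *On $\mathcal G$, for all $h,t\in[0,1]$, we have $\|\beta\|_1\le\gamma/\lambda\le\sqrt n$, $\|z\|_\infty\le3$, and*

$$|\langle X\beta,x_h\rangle-c|\le\theta/4,\qquad \big|\{\gamma+\mathrm i(h-t)\}c-\gamma\alpha_j\big|\le\theta\gamma/4.$$

*In particular, $|c|\le2$. If $|c|\ge\theta$, then $|h-t|\le2\gamma/\theta$. If $|h-t|\le\theta\gamma$, then $|c|\ge|\alpha_j|-\theta/2$.*

*Proof* On $\mathcal G$, we have $|\|x_h\|^2-1|\le\eta$, $|x_h^{\mathsf T}Jx_h-h|\le\eta$ and $\|Xe_j\|\le2$. So (5) gives $\lambda\|\beta\|_1\le\gamma$. Hence $|z_l|\le1+n^{(p-1)/2}\le3$.

Since $Xw=x_h$ and $\|\alpha\|_\infty\le1$,

$$\|\widehat\Sigma_Tw-\alpha\|_\infty\le3\eta,\qquad\|\widehat\Sigma_Aw-h\alpha\|_\infty\le3\eta.$$

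The first displayed quantity in the lemma is thus at most $3\eta\|\beta\|_1\le3\epsilon$. Multiplying (2) by $w^{\mathsf T}$ bounds the second by $9\eta\|\beta\|_1+3\lambda\sqrt s+3\eta\gamma\le15\epsilon\gamma$. It suffices to take $c_0\le1/60$. The remaining assertions follow from the second bound. ∎

Call a pair $(h,t)$ *active* if $t\in\mathcal T$ and $|c|\ge\theta$. For an active pair, let $z^*$ vanish off $S$, and on $S$ let it equal the gradient of the penalty at $cw$:

$$z^*_l=\frac c{|c|}\,\mathrm{sign}(w_l)\,\big(1+|c|^{p-1}|w_l|^{p-1}\big).$$

Define

$$Q(b)=\sum_{l\in S}\frac{|b_l|^2}{|w_l|+|b_l|}.$$

The next lemma is the reason for the term $|\beta_l|^p$ in the penalty. Inequalities of this type are standard for the $p$-Laplacian (Barrett and Liu 1993), and exponents close to one were used in sparse estimation by Koltchinskii (2009).

**Lemma 2** *On $\mathcal G$, for every active pair and every $b'\in\mathbb C^d$,*

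$$\mathrm{Re}\langle z-z^*,b\rangle\ge\frac{Q(b)}{C_a\log n}+\|b_{S^c}\|_1-8\|w_{S^c}\|_1,$$

$$|\langle z-z^*,b'\rangle|\le C_a\{Q(b)+Q(b')\}+3\|b'_{S^c}\|_1.$$

*Proof* For $l\notin S$, we have $|z_l|\le3$ and $\mathrm{Re}(z_l\bar b_l)\ge|\beta_l|-6|w_l|\ge|b_l|-8|w_l|$.

For $l\in S$, put $R_l=|cw_l|+|b_l|$. Then $\theta/n\le R_l\le5\sqrt n$, and the ratio $R_l/(|w_l|+|b_l|)$ lies in $[\theta,2]$. On $\mathbb R^2\setminus\{0\}$, the Hessian of $|y|^p/p$ has eigenvalues $|y|^{p-2}$ and $(p-1)|y|^{p-2}$. Integrate it along the segment from $cw_l$ to $\beta_l$, on which $|y|\le R_l$. Using also the convexity of $|y|$, we get

$$\mathrm{Re}\{(z_l-z_l^*)\bar b_l\}\ge(p-1)R_l^{p-2}|b_l|^2\ge\frac{\theta|b_l|^2}{eR_l\log n}.$$

This proves the first inequality.

Next, $|z_l-z_l^*|\le C|b_l|/R_l$. If $|b_l|\ge|cw_l|/2$, this holds because $z_l$ and $z_l^*$ are bounded. Otherwise $|y|\ge R_l/3$ on the segment, and there the Hessian of $|y|+|y|^p/p$ has norm at most $C/R_l$. Finally, since $y\mapsto y/(|w_l|+y)$ is increasing,

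$$\frac{|b_l|\,|b_l'|}{|w_l|+|b_l|}\le\frac{|b_l|^2}{|w_l|+|b_l|}+\frac{|b_l'|^2}{|w_l|+|b_l'|}.$$

Summing over $l$ proves the second inequality. ∎

### 5.2 Nonlinear spectral averaging

On $\mathcal G$, let $\Delta(h)$ be the maximum of $\min(1,\|b\|_T^2+\|Xb\|^2)$ over those $t$ for which $(h,t)$ is active. Take $\Delta(h)=0$ if there is no such $t$. Off $\mathcal G$, put $\Delta(h)=1$.

**Proposition 1** *Assume (3), the tuning (4) with $\gamma\le1$, and (S1) or (S2). Then*

$$E\int_0^1\Delta(h)\,dh\le C_a\gamma\log^2n.$$

*Proof* Since $P(\mathcal G^c)\le C\gamma$, it suffices to bound the integral at each outcome in $\mathcal G$. We show that an error $b$ can be large only if it correlates with one of five vectors that do not depend on $h$. We then show that errors at different heritabilities are nearly orthogonal, so that few of them can do so.

*Five fixed directions.* Let $u_1,\dots,u_4$ vanish off $S$, and for $l\in S$ let their entries be

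$$\mathrm{sign}(w_l),\qquad |w_l|^{p-1}\mathrm{sign}(w_l),\qquad \xi_{+,l}/\lambda,\qquad \xi_{-,l}/\lambda.$$

All these entries are at most $2$ in absolute value. For $b'\in\mathcal V$, define

$$\tau(b')=\gamma|\langle X_0e_j,X_0b'\rangle|+\lambda\sum_{\nu=1}^4|\langle u_\nu,b'\rangle|.$$

By (9), (10) and $\lambda\sqrt s\le\gamma$,

$$\tau(b')\le C\gamma\,(\|X_0b'\|+\eta\|b'_{S^c}\|_1).\tag{11}$$

Take an active pair and any $b'\in\mathcal V$, and write $f=X_0b$ and $f'=X_0b'$. The inner product of (2) with $b'$ reads

$$\gamma\langle f,f'\rangle+\mathrm i\langle(J-tI)f,f'\rangle+\lambda\langle z-z^*,b'\rangle=\gamma\langle X_0e_j,f'\rangle-\lambda\langle z^*,b'\rangle+\sum_\pm k_\pm\langle\xi_\pm,b'\rangle,\tag{12}$$

where $k_\pm=\sqrt{1\pm h}\,\{\gamma\alpha_j-\gamma c-\mathrm ic(\pm1-t)\}$, so that $|k_\pm|\le10$. The vector $z^*$ is a combination of $u_1$ and $u_2$ with coefficients of modulus at most $2$. As $20\eta\le\lambda/2$, the right side of (12) has modulus at most

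$$10\,\tau(b')+\tfrac12\lambda\|b'_{S^c}\|_1.\tag{13}$$

Put $T=\tau(b)+\gamma^2$. Take $b'=b$ and real parts in (12). Lemma 2 and (9) give

$$\gamma\|f\|^2+\tfrac12\lambda\|b_{S^c}\|_1+\frac{\lambda Q(b)}{C_a\log n}\le10\,T.\tag{14}$$

*Near orthogonality.* Let $(h,t)$ and $(h',t')$ be two active pairs, with associated quantities $b,f,T$ and $b',f',T'$. They come from different data matrices, but they share $X_0$ and $\tau$. By (12), (13), Lemma 2, and (14) for both pairs,

$$|\langle(J-tI)f,f'\rangle|\le C_a(T+T')\log n.$$

Exchanging the pairs gives the same bound for $|\langle(J-t'I)f,f'\rangle|$, because $J$ is real and symmetric. Subtracting bounds $|t-t'|\,|\langle f,f'\rangle|$. Inequality (14) also gives $\gamma|\langle f,f'\rangle|\le5(T+T')$. Therefore

$$|\langle f,f'\rangle|\le C_a\log n\,\frac{T+T'}{\gamma+|t-t'|}.\tag{15}$$

*Summation.* We use the duality argument familiar from the large sieve (Montgomery 1971). For each grid point $t$ that belongs to some active pair, choose any one such pair, with quantities $b_t$ and $T_t$. Let $Z=\sum_tT_t$.

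One of the five terms of $\tau$ contributes at least a fifth of $\sum_t\tau(b_t)$. Choose unit complex numbers $\omega_t$ that align the phases of that term, and put $b_\star=\sum_t\omega_tb_t\in\mathcal V$. Then

$$Z\le5\tau(b_\star)+|\mathcal T|\gamma^2\le5\tau(b_\star)+C_a\gamma.$$

For each $t$, we have $\sum_{t'\in\mathcal T}(\gamma+|t-t'|)^{-1}\le C_a\gamma^{-1}\log n$. So (15) and (14) give

$$\|X_0b_\star\|^2\le C_a\gamma^{-1}Z\log^2n,\qquad \eta\|(b_\star)_{S^c}\|_1\le20\,\epsilon Z.$$

Substituting these in (11),

$$Z\le C_a(\gamma Z)^{1/2}\log n+C\epsilon Z+C_a\gamma.$$

The middle constant is absolute, so $C\epsilon\le1/2$ when $c_0$ is small. Hence $Z\le C_a\gamma\log^2n$. The choice of pairs was arbitrary, so the same bound holds for $\sum_tT_t^*$, where $T_t^*$ is the supremum of $T$ over the active pairs with grid point $t$.

By (10) and (14), every active pair satisfies $\|b\|_T^2+\|Xb\|^2\le C(T/\gamma+T^2)$. The minimum of this quantity and $1$ is at most $CT/\gamma$. By Lemma 1, a grid point $t$ is active only for $h$ in an interval of length $4\gamma/\theta$. Thus

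$$\int_0^1\Delta(h)\,dh\le\sum_t\frac{4\gamma}\theta\cdot\frac{CT_t^*}\gamma\le C_a\gamma\log^2n.\qquad∎$$

### 5.3 Proof of Theorem 1

Work on $\mathcal G$. For an active pair, write $v_{jt}=c^\circ w+b^\circ$, where $(c^\circ,b^\circ)$ is the real or the imaginary part of $(c,b)$. We have $\|Xv_{jt}\|\ge\|X\beta\|/\sqrt2$ and $\|Xb^\circ\|\le\|Xb\|$. By the triangle inequality,

$$|c^\circ|\ge|c|/2\quad\text{if }\Delta(h)\le(\theta/100)^2.\tag{16}$$

In that case $L(v_{jt},w)\le\|b\|_T^2/|c^\circ|^2\le4\Delta(h)/\theta^2$. Since $L\le1$, it follows in all cases that

$$L(v_{jt},w)\le C_a\Delta(h)\quad\text{for every active pair.}\tag{17}$$

By Proposition 1, it remains to show that the relevant pair is active.

Let $t_0$ be the grid point nearest to $h$. By Lemma 1, $|c|\ge|\alpha_j|-\theta/2\ge\theta$ at $t_0$. This proves (i).

For (ii), the hypothesis implies $|\alpha_j|\ge a$, because $\alpha_j^2\le(\Sigma_T)_{jj}$. Lemma 1 gives, at $t_0$,

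$$\|X\beta\|^2\ge|\langle X\beta,x_h\rangle|^2/\|x_h\|^2\ge\alpha_j^2-2\theta.$$

At an inactive grid point, (5) and $Xe_j=\alpha_jx_h+X_0e_j$ give $\|X\beta\|^2\le5\theta/4+\|X_0e_j\|\,\|X\beta\|$. Hence

$$\|X\beta\|^2\le\|X_0e_j\|^2+5\theta/2\le(\Sigma_T)_{jj}-\alpha_j^2+3\theta\le\alpha_j^2-97\theta.$$

So $(h,\widehat h)$ is active. This gives the risk bound, and Lemma 1 gives $|\widehat h-h|\le2\gamma/\theta$. ∎

### 5.4 Proof of Theorem 2

We use the standard packing for sparse eigenvectors (Vu and Lei 2012), chosen independently of $h$. Let $q=s-1$. By Lemma 4.10 of Massart (2007), since $q\le(d-1)/4$, there is a family of $q$-subsets of $\{2,\dots,d\}$ whose pairwise symmetric differences exceed $q/2$ and whose log cardinality is at least $0.2\,q\log\{(d-1)/q\}$. If it has fewer than four members, use four disjoint subsets instead.

To a subset $F$ attach the unit vector $w=(\sqrt3/2)e_1+1_F/(2\sqrt q)$, and take $\Sigma_0=(I-ww^{\mathsf T})/2$. Call the set of these vectors $\mathcal W$. Distinct members have inner product in $[3/4,15/16]$, so they are separated by a constant in the metric $\sqrt L$ on lines.

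Here $\Sigma_A=I/2+(h-1/2)ww^{\mathsf T}$. Take $\mu=0$. An orthogonal transformation turns a family of size $m$ into independent vectors, one with covariance $I+(m-1)\Sigma_A$ and $m-1$ with covariance $I-\Sigma_A$. Relative to the model with $\Sigma_A=I/2$, each covariance changes in one direction, by a factor $1+y$ with $|y|\le2|h-1/2|$. For $|h-1/2|\le1/4$, the Kullback–Leibler divergence of the whole sample from that model is therefore at most $2N(h-1/2)^2$.

By Fano's inequality, the risk averaged over $\mathcal W$ is at least a positive constant whenever

$$|h-1/2|\le\min\big\{1/4,\ (\log|\mathcal W|/(8N))^{1/2}\big\}.$$

Integrating over $h$ proves the first claim, and taking $h=1/2$ proves the second. ∎

### 5.5 Proof of Theorem 3

Call a quantity *small* if it is $O_p\{(Ma^{-1}\log n)^C\delta^{c_1}\}$. Sums and fixed positive powers of small quantities are small, as are their products with powers of $Ma^{-1}\log n$. Only finitely many of them occur below, so all are $o_p(1)$ if $\kappa$ is large enough. In particular $\gamma$, $\eta$ and $n^{-1/2}$ are small.

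Let $\Gamma=(\alpha_{jk})$, $H=\mathrm{diag}(h_k)$ and $P_\pm=I\pm H/2$. Then $\Sigma_T=\Gamma\Gamma^{\mathsf T}$, $\Sigma_A=\Gamma H\Gamma^{\mathsf T}$, and $\Gamma^{-1}$ has rows $w_k^{\mathsf T}$. A nonzero candidate has the unit coordinate vector $f_q=\Gamma^{\mathsf T}v_q/\|v_q\|_T$, and $L(v_q,w_k)=1-f_{qk}^2$.

Condition on the first sample and on $H$. By Bernstein's inequality, with probability tending to one, the forms $u^{\mathsf T}\widetilde\Sigma_Tv$ and $u^{\mathsf T}\widetilde\Sigma_Av$ are within $C\eta\|u\|_T\|v\|_T$ of their means, for all $u,v$ among the candidates and the coordinate vectors. We work on this event.

*Good candidates.* Let $\Delta_{jk}$ be the variable $\Delta(h_k)$ of Sect. 5.2 for phenotype $j$ and component $w_k$. Let $D_j$ be the sum of $\Delta_{jk}$ over the at most $25/a^2$ indices $k$ with $|\alpha_{jk}|\ge a/5$. Apply Proposition 1 to each term, conditionally on the other heritabilities. This gives

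$$ED_j\le\mathcal R:=C_aM\rho_n\log^2n.\tag{18}$$

Call $j$ *regular* if $D_j\le\mathcal R^{1/2}$. The fraction of irregular $j$ is small.

Call $q=(j,t)$ *good for $k$* if $j$ is regular, $|\alpha_{jk}|\ge a/5$ and $|w_k^{\mathsf T}\Sigma_T\beta_q|\ge\theta$. By (17), its loss for $w_k$ is then at most $C_a\Delta_{jk}\le C_a\mathcal R^{1/2}$. So a candidate is good for at most one $k$. Call it *bad* if it is good for none.

For each $k$, fix $j(k)$ with $|\alpha_{j(k)k}|\ge a$. Each $j$ is used at most $a^{-2}$ times. If $j(k)$ is regular, Lemma 1 shows that the candidate with this phenotype and the grid point nearest $h_k$ is good for $k$. By (16) it has $\|v_q\|_T\ge0.49a$, and its loss is small, so it survives Step 2. Let $x^0$ put weight one on each of these candidates. Then $x^0$ is feasible, and it covers all but a small fraction of the components.

*The optimum of Step 3.* Put $M_\pm(x)=P_\pm^{1/2}\Gamma^{\mathsf T}\Omega_\pm(x)\Gamma P_\pm^{1/2}$. Then

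$$M_\pm(x)=\frac1nP_\pm^{1/2}\Gamma^{\mathsf T}\Gamma P_\pm^{1/2}+\sum_qx_q\{1+O(\eta)\}\frac{P_\pm^{1/2}f_qf_q^{\mathsf T}P_\pm^{1/2}}{f_q^{\mathsf T}P_\pm f_q}.\tag{19}$$

The first term has trace at most $2d/n$, and $\sum_qx_q\le d/a^2$. Let $g(y)=y-1-\log y$, and define

$$\Phi(x)=\frac1d\sum_\pm\mathrm{tr}\,g\{M_\pm(x)\}.$$

The objective of Step 3, divided by $d$, equals a term free of $x$ minus $\Phi(x)$, up to an error that is small uniformly over feasible $x$.

Write $\|\cdot\|_*$ for the trace norm. For a candidate good for $k$, the rank-one matrix in (19) is within a small trace norm distance of $e_ke_k^{\mathsf T}$. Hence $\|M_\pm(x^0)-I\|_*/d$ is small. Also

$$\mathrm{tr}\,M_\pm(x^0)^{-1}\le2n\sum_k\|w_k\|^2\le2n^2d.$$

Eigenvalues $y\ge1/2$ of $M_\pm(x^0)$ satisfy $g(y)\le|y-1|$. The number $m$ of eigenvalues below $1/2$ is at most $2\|M_\pm(x^0)-I\|_*$. By Jensen's inequality, they contribute at most $m\log(2n^2d/m)$ to the trace of $g$. So $\Phi(x^0)$ is small.

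It follows that $\Phi(x)$ is small at the solution $x$ of Step 3. Since $|y-1|\le C\{g(y)^{1/2}+g(y)\}$, we conclude that

$$\|M_\pm(x)-I\|_*/d\ \text{ is small.}\tag{20}$$

*Little weight falls on mixtures.* Let $\bar h_q=f_q^{\mathsf T}Hf_q$ and $V_q=\|(H-\bar h_qI)f_q\|^2$. Direct calculation gives

$$\frac{f_q^{\mathsf T}HP_+f_q}{f_q^{\mathsf T}P_+f_q}-\frac{f_q^{\mathsf T}HP_-f_q}{f_q^{\mathsf T}P_-f_q}=\frac{V_q}{1-\bar h_q^2/4}\ge V_q.$$

By (20), $d^{-1}|\mathrm{tr}\,H\{M_+(x)-M_-(x)\}|$ is small. By (19), so is $d^{-1}\sum_qx_qV_q$. Choose a deterministic small $\omega>0$ such that this sum is $O_p(\omega^3)$. The candidates with $V_q>\omega^2$ then have total weight $O_p(\omega d)$.

Define

$$\Pi_j=\sum_{k\ne l}\alpha_{jk}^2\alpha_{jl}^2\,1\{|h_k-h_l|\le24\omega/a\}.$$

Since $E\Pi_j\le48M\omega/a$, only a small fraction of the $j$ have $\Pi_j>a^4/1024$.

Now let $q=(j,t)$ be retained, with $j$ regular, $\Pi_j\le a^4/1024$ and $V_q\le\omega^2$. We claim that $q$ is good. Step 2 ensures that $\|v_q\|_T\ge a/5$ and $|\sum_k\alpha_{jk}f_{qk}|\ge a/3$. Let $\mathcal I=\{k:|h_k-\bar h_q|\le12\omega/a\}$. The part of $f_q$ outside $\mathcal I$ has norm at most $a/12$. Therefore

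$$\Big|\sum_{l\in\mathcal I}\alpha_{jl}f_{ql}\Big|\ge a/4,\qquad \nu:=\sum_{l\in\mathcal I}\alpha_{jl}^2\ge a^2/16.$$

Let $k$ maximize $|\alpha_{jk}|$ over $\mathcal I$. Then $\nu(\nu-\alpha_{jk}^2)\le\Pi_j$, so $\nu-\alpha_{jk}^2\le a^2/64$. It follows that $|\alpha_{jk}|\ge a/5$ and $|f_{qk}|\ge a/8$. Hence

$$|w_k^{\mathsf T}\Sigma_T\beta_q|\ge|f_{qk}|\,\|v_q\|_T\ge a^2/40\ge\theta,$$

which proves the claim. Each phenotype carries weight at most $a^{-2}$. So the total weight on bad candidates, divided by $d$, is small.

*Rounding.* Let $y_k$ be the weight on candidates good for $k$. By (19) and (20), $d^{-1}\sum_k|y_k-1|$ is small. If $y_k\ge1/2$, then Step 4 draws no candidate good for $k$ with probability at most $n^{-1/2}$. The expected number of bad candidates drawn is at most $\log n$ times their weight, and so is a small fraction of $d$.

Two candidates good for the same index have sample correlation $\pm1+o(1)$. Two that are good for different indices have sample correlation $o(1)$. Thus the output has at most one good candidate for each $k$.

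Suppose that a candidate good for $k$ is drawn but none is output. By maximality, some bad output vector then has $|f_{qk}|\ge0.4$. One vector can do this for at most six indices $k$. So the set $\mathcal K$ of indices with a good output $\widehat w_k$ has size $d\{1-o_p(1)\}$, and there are $o_p(d)$ other outputs. Finally, $\sum_{k\in\mathcal K}L(\widehat w_k,w_k)\le C_a\sum_jD_j$, and (18) completes the proof. ∎

### 5.6 Proof of Corollary 1

We first check the two sufficient conditions for (7). In an acyclic network, $G_{kk}=1$ and $B_{kj}G_{jk}=0$. If $\|B\|\le3/4$, then $g=Ge_k$ satisfies $\|g-e_k\|\le\frac34\|g\|$. This gives $G_{kk}\ge1/2$ and $|G_{jk}|\le3G_{kk}/\sqrt7$ for $j\ne k$. Hence $|B_{kj}G_{jk}|\le0.86\,G_{kk}$.

Now assume (7). Condition (S2) holds with $s=(s_0+1)/\phi$. We have $\sigma_k^{-1}\le\|w_k\|\le\phi^{-1/2}$ and $\alpha_{kk}=G_{kk}\sigma_k\le1$. So $\sigma_k\in[\phi^{1/2},2]$, and Theorem 3 applies with $a=\phi^{1/2}/2$.

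Scale each output vector $v$ to unit variance under $\widetilde\Sigma_T$. Assign it to the gene $j$ that maximizes $|v_j\,e_j^{\mathsf T}\widetilde\Sigma_Tv|$, which is the relative gain of Bristol (1966). For $v=w_k$, the population value of this score is $G_{kk}$ at $j=k$ and $|B_{kj}G_{jk}|$ elsewhere. By (7), the correct gene wins by a margin of at least $0.05$.

By Theorem 3 and Markov's inequality, all but $o_p(d)$ of the outputs have loss $o(1)$ for distinct components $w_k$. Up to sign, each of them satisfies $\|v-w_k\|=o(1)$ and $\|\widetilde\Sigma_Tv-\Sigma_Tw_k\|_\infty=o(1)$, uniformly. It is therefore assigned to gene $k$. Since the $k$th entry of $w_k$ is $\sigma_k^{-1}\ge1/2$, the row $\widehat B_{k\cdot}=(e_k-v/v_k)^{\mathsf T}$ has error $o(1)$. Set $\widehat B_{k\cdot}=0$ for genes that receive no vector or more than one. There are $o_p(d)$ such genes. ∎
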